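# Tracking the Best On-line Algorithm: How Geometry Sets the Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ on-line algorithms for a metrical task system, we want a master algorithm that competes with the best way of switching among them in hindsight, where a switch costs the distance between the two algorithms' states. Over all metric spaces the optimal randomized ratio is known to be $\Theta(n^2)$. We determine the ratio in Euclidean space, and its exponent in every normed space, by relating the problem to one of forecasting a moving point. Our results are the following.

- In every Markov $p$-convex geodesic space the ratio is $O(n^{2-1/p})$. The bound is finely competitive: the master pays $1+\epsilon$ times the service cost of any combination plus $O(n^{2-1/p}/\epsilon^2)$ times its movement cost. There is no additive term and no dependence on the diameter.
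- The ratio is $\Theta(n^{3/2})$ in Euclidean space of every dimension, from the line to Hilbert space. It is $\Theta(n^{2-1/p})$ in $\ell_p$ for $2\le p<\infty$.
- In an arbitrary normed space the growth exponent of the ratio is $2-1/q$, where $q$ is the best power type of a uniformly convex renorming. The ratio is $o(n^2)$ exactly when the space is superreflexive.

**Keywords:** Combining on-line algorithms, Metrical task systems, Small set chasing, Expert advice, Markov convexity

## 1. Introduction

Blum and Burch [3] showed that multiplicative weights can combine $n$ on-line algorithms at nearly the cost of the best one, provided the state space has bounded diameter. They also argued for two stronger goals. One is to compete with a changing sequence of experts. The other is to charge separately for that sequence's service cost and its movement cost. This paper pursues both goals with no bound on the diameter. Two scenarios introduce the problem and the idea behind its solution.

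*Scenario 1 (following several planners).* A controller maintains a point in Euclidean space, such as a location or a vector of settings, and pays for the distance the point moves. In each round $n$ planners propose points, each with a service cost, and the controller adopts one proposal. Different planners are good at different times, and their proposals may drift arbitrarily far apart. How close can the controller come to the best sequence of choices?

*Scenario 2 (forecasting a curve).* An observer watches a point that moves with speed at most one. For every $j$, she predicts where it will be $2^j$ steps later, and her error is measured in units of $2^j$. On how many scales can she be badly wrong at once? In a binary tree the point can surprise her on all of them. In Euclidean space it cannot: under linear extrapolation, the squared errors summed over all scales are bounded on average.

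Without service costs, Scenario 1 is known as small set chasing, or as layered graph traversal when the metric is arbitrary. Deterministic algorithms for the general problem have ratio exponential in $n$ [12]. Ramesh [19] gave a polynomial randomized ratio, and Bubeck, Coester, and Rabani proved an upper bound of $O(n^2)$ [6] and a matching lower bound [7].

Antoniadis *et al* [1] showed that $\Theta(n^2)$ is also the optimal ratio for combining $n$ algorithms. They obtained ratio $1+\epsilon$ when the number of switches is small compared with the total cost divided by the diameter. To our knowledge, no upper bound better than $O(n^2)$ was known even on the line. (Against the best *single* algorithm the ratio is $O(\log n)$ [2].)

We show that good forecasts in Scenario 2 give a better master in Scenario 1, and that in normed spaces this accounts for the entire improvement in the exponent. Section 2 defines the problem and outlines the argument. Section 3 constructs the forecasts, and Section 4 turns them into a combining algorithm. Section 5 proves the lower bounds.

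## 2. Definitions

### 2.1. Combinations and the competitive ratio

Let $(H,d)$ be a metric space. The $n$ algorithms and the master all start at $x_0$. On task $k$, algorithm $i$ moves to a state $x_k^i\in H$ and incurs a service cost $c_k^i\ge 0$. A *combination* is a sequence of indices $i_1,\ldots,i_K$. Its service and movement costs are

$$S=\sum_k c_k^{i_k},\qquad M=\sum_k d\bigl(x_{k-1}^{i_{k-1}},x_k^{i_k}\bigr).$$

The master chooses $i_k$ after seeing the states and costs for task $k$, and pays its own $S+M$. It may randomize, and the input is fixed in advance.

For $r\ge1$, let $\mathrm{OPT}_r$ be the minimum of $S+rM$ over all combinations. This is the $r$-unfair benchmark of [3, 4]. We write $\rho_H(n)$ for the best competitive ratio against $\mathrm{OPT}_1$, allowing an additive constant.

As usual, it is enough to specify a distribution over the $n$ states for each task. The master then pays the expected service cost and the transportation distance between consecutive distributions.

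### 2.2. Markov convexity

Let $(Z_t)_{t\in\mathbb Z}$ be a Markov chain. Write $\tilde Z_t(s)$ for a process that equals $Z_t$ through time $s$ and evolves independently afterward. The space $H$ is *Markov $p$-convex with constant* $\Pi$ [15, 17] if, for every such chain and every map $f$ from its states to $H$,

$$\sum_{j\ge0}\sum_{t}\frac{\mathbf E\,d\bigl(f(Z_t),f(\tilde Z_t(t-2^j))\bigr)^p}{2^{jp}}\;\le\;\Pi^p\sum_t\mathbf E\,d\bigl(f(Z_t),f(Z_{t-1})\bigr)^p. \tag{1}$$

We take $\Pi\ge1$.

For $p\ge2$, a normed space is Markov $p$-convex if and only if it has an equivalent norm whose modulus of convexity has power type $p$ [15, 17]. Let $q(E)\in[2,\infty]$ be the infimum of these $p$ for a normed space $E$. It is finite exactly when $E$ is superreflexive [18]. Hilbert space is Markov $2$-convex, and $\ell_p$ is Markov $\max\{2,p\}$-convex for $1<p<\infty$. A geodesic example that is not a normed space is the Heisenberg group, which is Markov $4$-convex [16].

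### 2.3. High-level comparison

This subsection is only a guide to the proof. The optimal combinations ending at the $n$ current states form a family tree, and each has fewer than $n$ forks on its path. Suppose we run Hedge [13] at every fork, in the spirit of the recursive algorithms of [4, 10].

Each fork can afford to lose a factor $1+1/n$. A fork of age $a$ therefore needs a learning rate of about $n/a$. If its branches are at distance $\delta a$, the master moves at rate about $n\delta$ on its account. In general $\delta$ can be of order one at every fork, which gives $n^2$. But the branches of a fork share a past, and hence share a forecast. If $\sum\delta^p=O(1)$, Hölder's inequality gives $n^{2-1/p}$.

Three difficulties stand in the way.

- Forecasts are accurate only on average along a fixed curve. The master keeps changing curves, and the adversary can lead it to their worst moments.
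- A well-forecast curve may have badly forecast relatives on every scale, and moving to them is expensive.
- The number of scales is unbounded, so a scale with no fork must cost nothing.

We address the first by replaying each curve at a reduced speed wherever its forecasts are bad. This alters the curve being forecast, but the forecasting bound holds for every Lipschitz curve, including the altered one. For the second, a potential function charges the master only for leaving a branch, as is common on trees [8]. For the third, the algorithm does no work on a scale until a fork has survived long enough to pay for it.

## 3. Forecasting a moving point

Regard $H$ as a subset of $\ell_\infty(H)$ through the isometry $x\mapsto d(x,\cdot)-d(x_0,\cdot)$. Fix a speed $v>0$. A *curve* in this section is a $v$-Lipschitz map $\pi:\mathbb R\to H$ equal to $x_0$ on $(-\infty,0]$.

The *root intervals* are $[0,1),[1,2),[2,4),[4,8),\ldots$. A *dyadic interval* is an interval of length at least one obtained from a root interval by zero or more halvings.

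A *forecaster* assigns to each curve and each dyadic interval $J=[s,s+|J|)$ a map $g_J:[s,s+|J|]\to\ell_\infty(H)$. This map may depend only on the part of the curve up to time $s-3|J|$. We require that

(a) $g_J$ is $3v$-Lipschitz, and

(b) $\|g_J(t)-\pi(t)\|\le 8v|J|$ throughout the interval.

The constant forecast $g_J\equiv\pi(s-3|J|)$ satisfies both conditions in every space.

**LEMMA 1** *If $H$ is Markov $p$-convex with constant $\Pi$, there is a forecaster such that, for every curve $\pi$ and every integer $T\ge0$,*

$$\sum_J\ \sum_{t\in J\cap\mathbb Z,\ t<T}\left(\frac{\|g_J(t)-\pi(t)\|}{|J|}\right)^p\le(8\Pi v)^p\,T. \tag{2}$$

**Proof:** We may assume that $\pi$ is constant after time $T$. The forecasters form a convex set, which is compact under coordinatewise convergence. For each pair $(\pi,T)$, the left side of (2) is a convex, lower semicontinuous function of the forecaster. By the minimax theorem [11], it suffices to achieve (2) in expectation for each finitely supported distribution on pairs.

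Given such a distribution, let $g_J(t)$ be the conditional expectation of $\pi(t)$ given the curve up to time $s-3|J|$. Use the constant forecast on histories of probability zero. Conditions (a) and (b) hold by convexity.

For an integer $t\in J$, let $m$ be the conditional expectation of $\pi(t)$ given the curve up to the earlier time $t-4|J|$. Let $\tilde\pi$ be an independent continuation from that time. Writing $\|\cdot\|_{L_p}$ for the $p$th root of the $p$th moment, Jensen's inequality gives

$$\|g_J(t)-\pi(t)\|_{L_p}\le\|g_J(t)-m\|_{L_p}+\|m-\pi(t)\|_{L_p}\le2\|\pi(t)-\tilde\pi(t)\|_{L_p}.$$

Now apply (1), with $2^j=4|J|$, to the chain whose state is the time together with the history. The right side of (1) is at most $\Pi^pv^p\,\mathbf ET$. ∎

In Hilbert space, linear extrapolation can replace this nonconstructive choice (Note 1).

## 4. Combining algorithms

**THEOREM 1** *There is an absolute constant $C$ with the following property. Let $H$ be geodesic and Markov $p$-convex with constant $\Pi$, let $0<\epsilon\le1$, and put $r=C\,\Pi\,n^{2-1/p}/\epsilon^2$. Then some randomized master has expected cost at most*

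$$(1+\epsilon)\,\mathrm{OPT}_r$$

*on every input. In an arbitrary metric space the same holds with $r=Cn^2/\epsilon^2$.*

Since $\mathrm{OPT}_r\le r\,\mathrm{OPT}_1$, taking $\epsilon=1$ gives $\rho_H(n)=O(\Pi\,n^{2-1/p})$.

Throughout the proof, $\gamma$ is a sufficiently small constant multiple of $\epsilon$, and

$$r=\frac{\Pi\,n^{2-1/p}}{\gamma^2},\qquad v=\frac1r,\qquad L=\frac n\gamma.$$

Thus $Lv\le\gamma$. All constants in $O(\cdot)$ are absolute. For an arbitrary metric space, we replace $H$ by the geodesic space $\ell_\infty(H)$, use the constant forecast, and read $\Pi=1$ and $1/p=0$.

### 4.1. From tasks to lineages

Define the work function by $w_0(i)=0$ and

$$w_k(i)=\min_j\bigl\{w_{k-1}(j)+r\,d(x_{k-1}^j,x_k^i)\bigr\}+c_k^i.$$

Then $\mathrm{OPT}_r=\min_iw_K(i)$.

A *lineage* is a $v$-Lipschitz map $\xi:[0,W]\to H$ starting at $x_0$. We call $W$ its *duration* and $\xi(W)$ its *tip*. After task $k$ there are $n$ live lineages, and the $i$th has duration $w_k(i)$ and tip $x_k^i$. To process task $k$, each $i$ chooses a minimizing $j$ as its parent, and the lineages change in three phases.

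1. Each lineage that is nobody's parent *dies*, and is extended forever by standing still. The others are copied so that every $i$ has its own copy of its parent.
2. Lineage $i$ grows along a geodesic to $x_k^i$ at speed $v$.
3. All live lineages grow together while standing still. Lineage $i$ grows at rate $c_k^i$ as a parameter runs from $0$ to $1$.

The master replays the lineages on a schedule of its own, and from now on *time* means schedule time. The part of a lineage replayed by time $t$ is its *prefix* at $t$, which is trivial for $t\le0$. The endpoint of the prefix is the lineage's *position* $\pi(t)$. Replay proceeds at a rate of at most one, so $\pi$ is $v$-Lipschitz.

Two lineages *agree through time $t$* if their prefixes coincide at all times up to $t$. A copy inherits the schedule of the original and its place in the algorithm.

### 4.2. The algorithm

The algorithm is a recursion of *jobs*. A job $X$ has a dyadic interval $[s,s+|X|)$ and a *group* of lineages. These have been replayed through time $s$, and they agree through time $s-3|X|$. They therefore share a forecast $g_X$ for the interval.

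The job replays its group through the interval while its *clock* $\tau_X$ rises from $s$ to $s+|X|$. It also positions a share $P_X$ of the master's probability mass, which varies as the job runs. When the job begins, this mass sits at the position $z_X$ of one lineage of the group, called the *carrier*. Put $\theta_X=|X|/L$.

**Algorithm Pace.** Run jobs on the root intervals in order, each with all live lineages and all the mass. A job $X$ first drops any dead lineages other than the carrier. It then computes its *load*

$$\Omega_X=\sum_Y\left(\alpha_Y+\frac{3\,\|g_Y(s)-z_X\|}{\theta_Y}\right),\qquad \alpha_Y=\frac{2+\ln N_Y}{L}. \tag{3}$$

The sum is over the junctions $Y$, defined in case 4, that lie strictly above $X$ in the recursion, and $N_Y$ is the number of branches of $Y$. The job follows the first case that applies.

1. If $\Omega_X>1/2$, the job is a *pause*. All prefixes are declared constant on the interval. A counter runs from $s$ to $s+|X|$.

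2. If $|X|=1$, the job is a *step*. Each lineage is replayed at rate $\beta=1-\Omega_X$, as far as its current duration permits. A counter records the time reached by the slowest lineage.

3. If the whole group agrees through time $s-|X|$, run jobs on the two halves of the interval in turn. The clock $\tau_X$ is the clock of the running half.

4. Otherwise the job is a *junction*. Divide the group into $N_X\ge2$ classes, called *branches*, by agreement through time $s-|X|$. Each branch $e$ takes a carrier from its class and runs jobs on the two halves in turn. Let $\sigma_e$ be the clock of its running half. Branch $e$ receives mass $P_e=P_Xp_e$, where

$$p_e=\exp\!\left(-\frac{\sigma_e-\Phi_X}{\theta_X}\right),\qquad \Phi_X=-\theta_X\ln\sum_{e'}\exp\!\left(-\frac{\sigma_{e'}}{\theta_X}\right).$$

   A branch that finishes while others remain is *drained*: its $\sigma_e$ is raised to infinity. The junction's counter is $\Phi_X$, which runs from $s-\theta_X\ln N_X$ to $s+|X|$.

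Pauses, steps, and junctions are called *framed* jobs, and we set $N_X=1$ for the first two kinds. The activity described above is the *body* of a framed job. It is preceded by a *prologue* and followed by an *epilogue*, each of which advances the counter by a further $\theta_X$. The counter thus advances by $(1+\alpha_X)|X|$ in total. We define

$$\tau_X=s+\frac{\text{advance of the counter so far}}{1+\alpha_X}.$$

Apart from the reweighting of branches, mass moves on only two occasions. When the body of a junction begins, its mass is divided among the carriers of its branches. When any body ends, its mass moves to the final position of a lineage of the group, a live one if possible. This lineage carries the mass into the next job.

Prologues, epilogues, pauses, and drains need no new input. They are executed as soon as they become due, continuously, one at a time and without interruption. Between such executions, all mass lies in steps that are waiting for a live lineage to grow.

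Let $T$ be the clock of the current root job. The *virtual cost* is the total transportation cost of the mass, plus $P_X\beta$ per unit advance of the counter in the body of each step $X$. We show that the virtual cost is at most about $T$, and that $T$ is at most about $\mathrm{OPT}_r$.

Three facts will be used repeatedly. All positions of the group of $X$ during its interval lie within $7v|X|$ of $z_X$. Lengths at least double from a job to each successive junction above it, so $\sum_Y|X|/\theta_Y\le L$. Finally, in the body of a junction,

$$|\tau_X-\Phi_X|\le\theta_X(2+\ln N_X),\qquad \sigma_e-\Phi_X=\theta_X\ln(1/p_e). \tag{4}$$

**LEMMA 2** *Let $\pi$ be the position of a lineage in the group of $X$, and let $t\in[s,s+|X|]$. Then*

$$\Omega_X=\sum_Y\left(\alpha_Y+\frac{3\,\|g_Y(t)-\pi(t)\|}{\theta_Y}\right)\pm O(\gamma).$$

*Moreover, every job has $\Omega_X\le3/4$.*

**Proof:** Replacing $(s,z_X)$ by $(t,\pi(t))$ changes each distance in (3) by at most $10v|X|$. The sum therefore changes by $O(Lv)$.

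A root job has load zero. Any other job $X$ has a parent $X'$ with $\Omega_{X'}\le1/2$. Apply the first claim to $X'$ and the carrier of $X$. The load of $X$ has at most one more term, which by (b) is at most $\alpha_{X'}+24Lv$. Hence $\Omega_X\le1/2+O(\gamma)$. ∎

### 4.3. The cost of the master

**LEMMA 3** *The virtual cost is at most $(1+O(\gamma))\,T+O(1)$.*

**Proof:** Give each junction $Y$ that is in its body the *anchor* $g_Y(\tau_Y)$. For each of its branches $e$, draw an edge from this anchor to the next anchor below it in that branch. If there is none, draw the edge to the point where the branch's mass sits. Let $\ell_e$ be the length of the edge, and put

$$\Psi=\sum_eP_e\ell_e.$$

Initially $\Psi=0$. An edge of $Y$ has length $O(v|Y|)$, so $\Psi=O(v(T+1))$ always. It therefore suffices to bound the cost minus the increase in $\Psi$.

Between the jumps at the beginnings and ends of bodies, we route mass along the edges. The movement cost minus $d\Psi$ is then at most

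$$\sum_e\ell_e|dP_e|-d\Psi=2\sum_e\ell_e(dP_e)^--\sum_eP_e\,d\ell_e, \tag{5}$$

where $x^-=\max\{-x,0\}$.

Every continuous change originates in some framed job $X$, through a prologue, an epilogue, a drain, or the body of a pause or step. The right side of (5) is subadditive, so we may treat one such source at a time. Let $\lambda$ be $P_X$ times the advance of the counter of $X$. Let $Y_1,\ldots,Y_m$ be the junctions above $X$, from the top down, and let $e_j$ be the branch of $Y_j$ leading to $X$. We abbreviate the subscript $Y_j$ to $j$. Put $A=\sum_j\alpha_j$. By Lemma 2, $A\le3/4$, and so $m\le L/2$.

*Clocks.* We have $d\Phi_j=p_{e_j}d\sigma_{e_j}$ and $d\tau_j=d\Phi_j/(1+\alpha_j)$. Therefore

$$P_{e_j}d\sigma_{e_j}\le\lambda,\qquad dT\ge(1-A-\alpha_X)\lambda\ge\lambda/5. \tag{6}$$

*Outflow.* We claim that $d\ln P_e\ge-d\sigma_e/\theta_j$ for every branch $e$ of $Y_j$. Indeed,

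$$d\ln P_e=d\ln P_{Y_j}+\frac{d\Phi_j-d\sigma_e}{\theta_j}.$$

The first term is zero for $j=1$. For $j>1$, induction shows that it is at least $-d\tau_j/\theta_{j-1}\ge-d\Phi_j/\theta_j$. This proves the claim.

Hence branches off the path to $X$ lose no mass, and $e_j$ loses at most $\lambda/\theta_j$. For a drain, the same argument applies to $X$ itself. The drained edge has length $O(v|X|)$ and loses at most $\lambda/\theta_X$, so it contributes $O(\gamma)\lambda$ to (5).

*Edge lengths.* Bound each $\ell_{e_j}$ by the distances from its two ends to $z_X$. The lower end of $e_m$ is within $O(v|X|)$ of $z_X$, and $\theta_{j-1}\ge2\theta_j$. Using (a), we get

$$2\sum_j\frac{\ell_{e_j}}{\theta_j}\le3\sum_j\frac{\|g_j(\tau_j)-z_X\|}{\theta_j}+O(\gamma)\le\Omega_X-A+9v\sum_j\frac{|\tau_j-s|}{\theta_j}+O(\gamma).$$

By (4),

$$|\tau_j-s|\le|X|+\sum_{i\ge j}\theta_i\bigl(2+\ln N_i+\ln(1/p_{e_i})\bigr).$$

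Summing the geometric series and using $\prod_ip_{e_i}=P_X$ gives

$$\sum_j\frac{|\tau_j-s|}{\theta_j}\le L+2LA+2\ln(1/P_X).$$

The last term of (5) comes from the motion of at most $m+1$ anchors. By (a) and (6), each contributes at most $6v\lambda$. Altogether (5) is at most

$$\bigl(\Omega_X-A+O(\gamma)+18v\ln(1/P_X)\bigr)\lambda.$$

*Jumps.* When the body of $X$ begins or ends, both the movement cost and the change in $\Psi$ are $O(v|X|P_X)$. During the prologue, $P_X$ only decreases. During the epilogue it decreases by at most a constant factor, by the outflow bound. Each lasts for $\theta_X=|X|/L$ units of the counter. We can therefore pay for the jumps by an additional charge of $O(Lv)\lambda=O(\gamma)\lambda$ during prologues and epilogues.

*Total.* The service charge is at most $(1-\Omega_X)\lambda$. The whole amortized cost is thus at most

$$\bigl(1-A+O(\gamma)\bigr)\lambda+18v\lambda\ln(1/P_X).$$

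By (6), the first term integrates to at most $(1+O(\gamma))T$.

For the second term, use $P\ln(1/P)\le2LP+e^{-2L}$. The part $2LP$ contributes $O(Lv)T$. To bound the remainder, count the framed jobs covering a fixed unit interval. Among those with exactly $m$ junctions above them, the products $\prod_j1/N_j$ sum to at most one, and each product is at least $e^{-L}$. Since $m\le L/2$, there are at most $e^{2L}$ such jobs over all $m$.

All jobs begun so far lie in $[0,2T+1]$, and each counter advances by at most $2|X|$. The total unweighted advance is therefore $O(e^{2L}(T+1))$, and the remainder contributes $O(v(T+1))$. ∎

### 4.4. The progress of a lineage

**LEMMA 4** *At every moment, each live lineage has duration at least $(1-O(\gamma))\,T-O(1)$.*

**Proof:** Fix a live lineage $\xi$, identify it with its ancestors, and let $\pi$ be its position. Let $U$ be the right endpoint of the last step completed or pause begun for $\xi$, with $U=0$ if there is none.

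Follow the running jobs that contain $\xi$ downward from the root. By (4), a junction's clock exceeds that of a running branch by at most $\theta_Y(2+\ln n)=O(\gamma)|Y|$. The last job $X$ on this path has clock at most $U+1+\theta_X$. Summing the geometric series gives

$$T\le U+O(\gamma)\,T+O(1). \tag{7}$$

Let $\mathcal Y$ be the set of junctions whose groups contained $\xi$ and whose intervals begin before $U$. We claim that

$$\sum_{Y\in\mathcal Y}(N_Y-1)|Y|\le6nU. \tag{8}$$

Take $Y\in\mathcal Y$, with interval $[s,s+|Y|)$. When $Y$ begins, choose a live lineage from each of the $N_Y-1$ branches that do not contain $\xi$. For each of them, the first integer time through which it fails to agree with $\xi$ lies in $(s-3|Y|,\,s-|Y|]$. Call this its *parting time*.

Consider the preceding interval $[s-|Y|,s)$. Let $X$ be the job of $\xi$ on that interval, or the pause of $\xi$ that covers it. Membership in a job on $J$ is decided by agreement through time $\hat s-2|J|$, where $\hat s$ is the left endpoint of the aligned interval of length $2|J|$ containing $J$. This time is no later for $X$ than for $Y$. So the ancestors of the chosen lineages belonged to $X$, and their prefixes through time $s-|Y|$ were fixed when $X$ began. From that moment on they were $N_Y-1$ distinct live lineages.

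For each integer $t\in[s-|Y|/2,s)$, charge one unit to each of these ancestors, at the moment when the step or pause of $\xi$ covering $t$ begins. For a fixed $t$, at most $n$ lineages are live at that moment. If one of them is charged by $Y$, then $t$ minus its parting time lies in $[|Y|/2,3|Y|)$. This permits at most three values of $|Y|$, and $t$ and $|Y|$ determine $Y$. The total charge is thus at most $3nU$, which proves (8).

Every step or pause $X$ replays $\xi$ at a rate of at least $1-2\Omega_X$. By Lemma 2, the duration of $\xi$ is at least

$$U-O(\gamma)U-2\sum_{Y\in\mathcal Y}\alpha_Y|Y|-6L\sum_{Y\in\mathcal Y}\ \sum_{t\in Y\cap\mathbb Z,\ t<U}\frac{\|g_Y(t)-\pi(t)\|}{|Y|}.$$

Since $\alpha_Y\le3(N_Y-1)/L$, the first sum is at most $18\gamma U$ by (8). By Hölder's inequality, (8), and Lemma 1, the double sum is at most

$$(6nU)^{1-1/p}\cdot8\Pi v\,U^{1/p}\le48\,\gamma U/L.$$

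For an arbitrary metric space, the same bound follows from (b) and (8). Hence the duration is at least $(1-O(\gamma))U$, and (7) completes the proof. ∎

Lemma 4 also shows that each task triggers only finitely many jobs.

### 4.5. Returning to tasks

**Proof of Theorem 1:** During phase 3 of task $k$, assign the mass of each waiting step to its slowest lineage, breaking ties by least $c_k^i$. This lineage is live, and its tip $x_k^i$ is within $O(v)$ of where the mass sits.

We obtain a distribution over the $n$ algorithms for almost every value of the parameter. Its expected service cost equals the rate at which virtual service cost accrues. The master simulates the whole task, and then plays one of these distributions whose service cost is at most the average. This is the usual passage from continuous to discrete time [5].

By the triangle inequality, the real cost on $K$ tasks is at most the virtual cost plus $O(K)$. Lemmas 3 and 4 bound it by $(1+\epsilon)\mathrm{OPT}_r+O(K+1)$.

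Measuring all distances and costs in units of $\eta$ turns the additive term into $O(\eta(K+1))$, for any $\eta>0$. A master is a map from finite inputs to the probability simplex, and the set of these maps is compact in the product topology. The cost on a fixed input is a continuous function of the map. Any cluster point as $\eta\to0$ therefore has no additive term. ∎

## 5. Lower bounds

Our lower bounds use no service costs. A task is then a *request*, a set of at most $n$ points of which the master must visit one. It follows that a larger coefficient on $S$ cannot buy a smaller order of growth for the coefficient on $M$.

The recursion is that of Bubeck, Coester, and Rabani [7]: two routes race at random, and the instance finishes along the one that has fallen behind. Christianson [9] has carried their construction into normed spaces for convex body chasing. Our addition is to let a martingale of velocities choose the routes.

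### 5.1. Hard instances from martingales

A *dyadic martingale* in a normed space $E$ is a finite sequence $u_j=u_{j-1}\pm d_j$, where the signs are independent and fair and $d_j$ depends only on the earlier signs. Call an increment *$\delta$-wide* if $\|d_j\|\ge\delta(1+\|u_{j-1}\|)$.

**LEMMA 5** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\delta\le1/2$ and $m\ge C\delta^{-1}\ln(1/\delta)$. Suppose a dyadic martingale in $E$ starts at $0$, ends at $u_*$, and has at least $m$ $\delta$-wide increments on every path. Then*

$$\rho_E(m+1)\ge\frac{c\,m^2\delta}{1+\mathbf E\|u_*\|}.$$

**Proof:** A *block* with displacement $u$ is a finitely supported random sequence of requests whose last request is $\{u\}$. Its *width* is the largest size of a request. It has *value* $a$ if every on-line algorithm starting at $0$ pays at least $a$ in expectation. It has *price* $F$ if every realization can be served off-line from $0$ at cost at most $F$. Blocks can be scaled, translated, and concatenated, and under concatenation values and prices add.

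Define

$$a_0=1,\qquad a_{j+1}=a_j+\tfrac1{25}\min\bigl\{\delta a_j,\sqrt{\delta a_j}\bigr\}.$$

Consider a node $u$ of the martingale with at least $j$ wide increments on every path below it. We claim there is a block with displacement $u$, width at most $j+1$, value $a_j$, and price $1+\mathbf E[\,\|u_*\|\mid\text{node}\,]$. We use induction from the leaves.

If $j=0$, request $\{z\},\{0\},\{u\}$, where $\|z\|=1/2$. If the next increment is not wide, concatenate the blocks of the two children, each scaled by $1/2$.

Suppose then that $j\ge1$ and the next increment $\pm d$ is wide. Take blocks of width at most $j$ and value $a=a_{j-1}$ for $u+d$ and $u-d$. Scale them by $1/Q$, where $Q$ is a large multiple of four, and call the results *pieces*.

Route $A$ consists of $Q/2$ pieces of the first kind followed by $Q/2$ of the second. Route $B$ uses the opposite order. All pieces are independent. After a fraction $s$ of their pieces, the routes are at

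$$A(s)=su+\min\{s,1-s\}\,d,\qquad B(s)=su-\min\{s,1-s\}\,d.$$

To *advance* a route, we issue its next piece, adding the other route's current point to every request. The width is then at most $j+1$.

A piece can always be completed within its own requests at cost $O(1/Q)$, where the constant depends on the two blocks. So an algorithm that begins a piece on the advancing route pays at least $a/Q$ in expectation. If it leaves that route during the piece, it pays in addition the distance between the routes, less $O(1/Q)$.

The new block has three stages.

*Stage 1.* Fix a small $\eta>0$, and request $\{A(\eta),B(\eta)\}$, rounding to whole pieces. Advance the routes alternately until both reach $1/4$. They remain at distance at least $\eta\delta$ when $Q$ is large. In each pair of pieces, the algorithm either begins a piece on the advancing route or crosses between the routes. This stage therefore costs at least $a(1/4-\eta)-o(1)$, where $o(1)$ refers to $Q\to\infty$.

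*Stage 2.* Put

$$h=\min\{\delta/(4a),\ \delta^2/2\},\qquad k=\lfloor(2h)^{-1/2}\rfloor.$$

In each round, a fair coin chooses a route, which advances by $h$, rounded down to whole pieces. Stop after $k^2$ rounds, or earlier if one route leads by $k$ rounds.

The routes' fractions $s,s'$ stay in $[1/4,3/4]$ and differ by at most $kh\le\delta/2$. Hence

$$\|A(s)-B(s')\|\ge\tfrac12\|d\|-\tfrac\delta2\|u\|\ge\tfrac\delta2.$$

With probability $1/2$, the coin chooses the route on which the algorithm stands. It then serves all the pieces of the round or pays an extra $\delta/4\ge ah$ to leave. Each round thus costs at least $ah/2-o(1)$ in expectation.

*Stage 3.* Request the point of the trailing route, breaking a tie arbitrarily, and finish that route alone.

Let $R$ be the number of rounds and $D$ the final lead, measured in rounds. Given $R$ and $D$, Stage 3 costs at least $a\bigl(3/4-(R-D)h/2\bigr)$ in expectation. The total expected cost is therefore at least

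$$a+\tfrac12ah\,\mathbf ED-a\eta-o(1).$$

If $D=k$ with probability at least $1/2$, then $\mathbf ED\ge k/2$. Otherwise $\mathbf ER\ge k^2/2$, and $\mathbf ED\ge\mathbf ED^2/k=\mathbf ER/k\ge k/2$ again. Since $hk\ge\sqrt{h/8}$, we get

$$\tfrac12ah\,\mathbf ED\ge\tfrac1{23}\min\bigl\{\delta a,\sqrt{\delta a}\bigr\}.$$

For small $\eta$ and large $Q$, the block has value $a_j$. The off-line player follows the route that is finished in Stage 3, and pays at most the average of the children's prices. This proves the claim.

The sequence $a_j$ reaches $1/\delta$ within $O(\delta^{-1}\ln(1/\delta))$ terms. Thereafter $\sqrt{a_j}$ grows by $\Omega(\sqrt\delta)$ per term, so $a_m=\Omega(m^2\delta)$. The block at the root returns to $0$. Repeating it overcomes any additive constant, and averaging over the random input gives the bound for randomized masters. ∎

### 5.2. Euclidean space and $\ell_p$

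**THEOREM 2** *In every Euclidean or Hilbert space of dimension at least one, $\rho(n)=\Theta(n^{3/2})$, with absolute constants. For $1<p<\infty$,*

$$\rho_{\ell_p}(n)=\Theta_p\bigl(n^{2-1/\max\{2,p\}}\bigr).$$

**Proof:** The upper bounds follow from Theorem 1. For the lower bounds, let $m=n-1$, which we may assume is large.

On the line, take $\delta=m^{-1/2}$ and $d_j=\delta(1+|u_{j-1}|)$. Then

$$\mathbf E(1+u_j^2)\le(1+2\delta^2)\,\mathbf E(1+u_{j-1}^2),$$

so $\mathbf E|u_m|\le e$. Lemma 5 gives $\Omega(m^{3/2})$, and every nonzero normed space contains a line.

In $\ell_p$ with $p\ge2$, let $d_j$ be $m^{-1/p}$ times the $j$th basis vector. Then $\|u_j\|\le1$, and every increment is $\delta$-wide for $\delta=m^{-1/p}/2$. Lemma 5 gives $\Omega(m^{2-1/p})$. ∎

The instance on the line is bounded, so it can be scaled into any geodesic segment. Hence $\rho_H(n)=\Omega(n^{3/2})$ in every geodesic space with more than one point.

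### 5.3. Arbitrary normed spaces

We use two classical results. Pisier [18] showed that $q(E)\le p$ whenever all dyadic martingales in $E$ starting at $0$ satisfy

$$\sum_j\mathbf E\|d_j\|^p\le B\,\mathbf E\|u_*\|^p$$

for some constant $B$. It is enough that the left side be uniformly bounded over martingales in the unit ball (Note 2). James [14] showed that if $E$ is not superreflexive, then for some $\delta>0$ its unit ball contains arbitrarily long dyadic martingales whose increments all have norm at least $\delta$.

**THEOREM 3** *For every nonzero normed space $E$,*

$$\limsup_{n\to\infty}\frac{\ln\rho_E(n)}{\ln n}=2-\frac1{q(E)}.$$

*If $E$ is not superreflexive, then $\rho_E(n)=\Theta(n^2)$.*

**Proof:** Theorem 1 gives the upper bounds, and the line gives the lower bound when $q(E)=2$.

For $0<\delta\le2$, call an increment *large* if its norm is at least $\delta$. Let $G(\delta)$ be the supremum of the expected number of large increments, over dyadic martingales in the unit ball with any starting point. We first show that, for $m$ above an absolute constant and $\delta\ge m^{-1/2}$,

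$$G(\delta)>2m\quad\Longrightarrow\quad\rho_E(m+1)=\Omega(m^2\delta). \tag{9}$$

Some martingale in the unit ball has at least $m$ large increments with probability at least $1/2$. Otherwise, restarting after every $m$th large increment would give $G(\delta)\le2m$. Translate this martingale to start at $0$, so that it is bounded by $2$.

Run independent copies of it in succession, scaling the increments of copy $i=0,1,\ldots$ by $(3/2)^i$. Stop after the first copy that has $m$ large increments before scaling. During copy $i$ we have $1+\|u\|\le6(3/2)^i$, so those increments are $(\delta/6)$-wide. Copy $i$ is run with probability at most $2^{-i}$, so the expected final norm is at most $2\sum_i(3/4)^i=8$.

To make the martingale finite, stop after $I$ unsuccessful copies and append $m$ increments of norm $(\delta/6)(1+\|u\|)$. This adds $O(2^m(3/4)^I)$ to the expected norm, which is at most $1$ for large $I$. Lemma 5 now proves (9).

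Let $2\le p<q(E)$, and suppose that $G(\delta)\delta^p$ were bounded. Grouping increments by dyadic size would then bound $\sum_j\mathbf E\|d_j\|^{p'}$ over the unit ball, for every $p'>p$. By Pisier's theorem $q(E)\le p$, a contradiction.

So for arbitrarily large $B$ there is a $\delta$ with $G(\delta)>4B\delta^{-p}$. Put $m=\lceil B\delta^{-p}\rceil$. Then $G(\delta)>2m$ and $\delta\ge m^{-1/p}$, and $m$ tends to infinity with $B$. By (9), $\rho_E(m+1)=\Omega(m^{2-1/p})$ for infinitely many $m$. Letting $p$ increase to $q(E)$ proves the first statement.

If $E$ is not superreflexive, James's theorem gives a fixed $\delta$ with $G(\delta)=\infty$. Then (9) applies for all large $m$. ∎

## 6. Summary

The cost of tracking the best of $n$ on-line algorithms depends on how well motion in the state space can be forecast. Table 1 collects the bounds. In each case the upper bound is achieved with a constant coefficient on service cost, which can be brought arbitrarily close to one.

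*Table 1.* Randomized ratio against the best combination of $n$ algorithms

| state space | ratio | source |
|---|---|---|
| worst-case metric | $\Theta(n^2)$ | [1, 6, 7]; finely competitive form in Th 1 |
| Markov $p$-convex and geodesic | $O(n^{2-1/p})$ | Th 1 |
| line, Euclidean space, Hilbert space | $\Theta(n^{3/2})$ | Th 2 |
| $\ell_p$, $1<p<\infty$ | $\Theta(n^{2-1/\max\{2,p\}})$ | Th 2 |
| any normed space $E$ | growth exponent $2-1/q(E)$ | Th 3 |
| normed and not superreflexive | $\Theta(n^2)$ | Th 3 |
| Heisenberg group | $O(n^{7/4})$ | Th 1 and [16] |

Three questions remain. We have not shown that the dependence on $\epsilon$ in Theorem 1 is optimal. We have not addressed running time, and the removal of the additive term uses compactness. Finally, our converse concerns normed spaces, and we do not know whether Markov convexity determines the exponent in every geodesic space.

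## Notes

1. In Hilbert space, work in the space itself and take $g_J(t)=2\pi(t-4|J|)-\pi(t-8|J|)$. This satisfies (a) and (b). Inequality (2), with $p=2$ and an absolute constant, follows from Parseval's identity applied to the increments of $\pi$, together with $\sum_{j\ge0}4^{-j}|1-e^{i2^j\omega}|^4=O(|1-e^{i\omega}|^2)$.

2. Put $R_j=\max_{i\le j}(\|u_{i-1}\|+\|d_i\|)$. This is nondecreasing, is determined before the $j$th sign, and is at most $3\max_i\|u_i\|$. For each integer $k$, the increments with $2^{k-1}<R_j\le2^k$ are consecutive and form a dyadic martingale bounded by $2^{k+1}$. It begins only if $3\max_i\|u_i\|>2^{k-1}$. Apply the unit-ball bound to it conditionally, sum over $k$, and use Doob's maximal inequality.

## References

1. A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Mixing predictions for online metric algorithms. In *Proc International Conference on Machine Learning*, 2023.
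2. Y. Azar, A. Broder, and M. Manasse. On-line choice of on-line algorithms. In *Proc ACM-SIAM Symposium on Discrete Algorithms*, pages 432–440, 1993.
3. A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39:35–58, 2000.
4. A. Blum, H. Karloff, Y. Rabani, and M. Saks. A decomposition theorem and lower bounds for randomized server problems. In *Proc IEEE Symposium on Foundations of Computer Science*, pages 197–207, 1992.
5. A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *J of the ACM*, 39(4):745–763, 1992.
6. S. Bubeck, C. Coester, and Y. Rabani. Shortest paths without a map, but with an entropic regularizer. In *Proc IEEE Symposium on Foundations of Computer Science*, 2022.
7. S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! In *Proc ACM Symposium on Theory of Computing*, 2023.
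8. S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. In *Proc ACM-SIAM Symposium on Discrete Algorithms*, pages 89–97, 2019.
9. N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
10. C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. In *Proc Conference on Learning Theory*, 2019.
11. K. Fan. Minimax theorems. *Proc National Academy of Sciences*, 39:42–47, 1953.
12. A. Fiat, D. Foster, H. Karloff, Y. Rabani, Y. Ravid, and S. Vishwanathan. Competitive algorithms for layered graph traversal. *SIAM J on Computing*, 28(2):447–462, 1998.
13. Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J Comp Syst Sci*, 55(1):119–139, 1997.
14. R. C. James. Some self-dual properties of normed linear spaces. In *Symposium on Infinite Dimensional Topology*, Annals of Mathematics Studies 69, pages 159–175, 1972.
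15. J. R. Lee, A. Naor, and Y. Peres. Trees and Markov convexity. *Geometric and Functional Analysis*, 18:1609–1659, 2009.
16. S. Li. Markov convexity and nonembeddability of the Heisenberg group. *Annales de l'Institut Fourier*, 66(4):1615–1651, 2016.
17. M. Mendel and A. Naor. Markov convexity and local rigidity of distorted metrics. *J European Mathematical Society*, 15:287–337, 2013.
18. G. Pisier. Martingales with values in uniformly convex spaces. *Israel J of Mathematics*, 20:326–350, 1975.
19. H. Ramesh. On traversing layered graphs on-line. *J of Algorithms*, 18(3):480–512, 1995.
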